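\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand\Xc{\ensuremath{\mathcal{X}}}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{Transmission Energy with Finite Blocklength Codes:
A Short Proof of Convexity on the Decreasing Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the energy needed to send $N$ bits with error probability
$\epsilon\in(0,0.5)$, as a function of a real-valued blocklength. The rate is
modeled by the two-term normal approximation with the exact channel dispersion,
so the energy is defined only implicitly. By estimating its second derivative,
Xu, Chang, Lin, Shen and Zhu showed that it is strictly convex on an explicit
blocklength interval when $\epsilon$ is not too small. We give a short proof of
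their theorem. The blocklength and the energy are both explicit log-convex
functions of the Shannon capacity, and the theorem follows from this fact and
the sign of one first derivative at one point. The proof applies to every
$\epsilon\in(0,0.5)$ and to all blocklengths whose required signal-to-noise
ratio is at least $3$, a range that contains the original interval. The same
argument shows that the energy is strictly convex on the entire interval where
it decreases, and that it is convex over all positive blocklengths if and only
if $3[Q^{-1}(\epsilon)]^2\le 2N\ln2$.
\end{abstract}

\begin{IEEEkeywords}
Finite blocklength code, transmission energy, log-convexity, packet scheduling
\end{IEEEkeywords}

\section{Introduction}

A wireless transmitter with delay constraints can often save energy by sending
each packet as slowly as the deadlines allow. Scheduling methods built on this
principle, such as that of \cite{Uysal-2002}, need the energy of a packet to be
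a decreasing and convex function of its blocklength. Both properties are easy
to verify under the Shannon capacity formula. Short packets, however, are
better described by the normal approximation of \cite{Polyanskiy-2010}, which
determines the transmission power only through an implicit equation.

Xu, Chang, Lin, Shen and Zhu \cite{Xu-2016} formulated the scheduling problem
under this approximation. Their main result \cite[Theorem 1]{Xu-2016} gives an
explicit interval of blocklengths on which the energy is strictly convex. Its
proof differentiates the implicit function twice, estimates four partial
derivatives, solves a quadratic inequality, and then merges four lower bounds
on the signal-to-noise ratio (SNR).

Several later works treat related questions. Work \cite[Lemma 1]{Xu-2017}
proves that the energy is decreasing when
$Q^{-1}(\epsilon)/\sqrt N\le0.64394\ldots$, where $N$ is the packet size and
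$\epsilon$ is the error probability. Work \cite{Zhu-2022} uses a Hessian
calculation to find a region where the error probability, rather than the
energy, is jointly convex in blocklength and power. Works
\cite{Sun-2019,Ren-2020} replace the channel dispersion by its high-SNR limit,
which makes the energy explicit. In that model, \cite{Sun-2019} obtains
convexity up to the minimizer, with bandwidth in the role of blocklength, and
\cite[Theorem 3]{Ren-2020} proves convexity on an interval by taking a
logarithm and using a composition rule. These two results do not cover the
exact dispersion, for which we know of no proof of \cite[Theorem 1]{Xu-2016}
besides the original one.

In this paper, we keep the exact dispersion and take the capacity
$u=\ln(1+\mathrm{SNR})$ as the independent variable. We start from an
observation made in \cite{Xu-2016}, namely that the rate equation is quadratic
in the square root of the blocklength. Our addition is that its solution, and
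the energy with it, is built from log-convex functions of $u$. The textbook
rules for such functions \cite[Section 3.5]{Boyd-2004} then replace all the
second-derivative estimates. Our contributions, which assume
$\epsilon\in(0,0.5)$ and real-valued blocklengths, are the following.
\begin{itemize}
\item We give a short, self-contained proof that the energy is strictly
decreasing and strictly convex wherever the required SNR is at least $3$
(Theorem \ref{T1}). This contains \cite[Theorem 1]{Xu-2016}.
\item We extend the convexity to the whole interval on which the energy
decreases. This interval is $(0,\infty)$ exactly when
$Q^{-1}(\epsilon)/\sqrt N\le\sqrt{(2\ln2)/3}=0.6797\ldots$ (Theorem \ref{T2}).
\item We deduce that the scheduling problem \cite[problem (11)]{Xu-2016},
treated there as possibly non-convex, is strictly convex whenever it is
feasible (Corollary \ref{C1}).
\end{itemize}

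{\bf Synopsis:} Section \ref{sec:model} recalls the model and the scheduling
problem. Section \ref{sec:cvx} states the results, and Section
\ref{sec:concl} concludes. Appendices \ref{appA} and \ref{appB} together form
the complete proof of the convexity theorem. Appendices \ref{appC} and
\ref{appD} are needed only for the extensions.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model and Energy Function}

A packet of $N>0$ bits is sent in $m>0$ symbols with power $p>0$, over a
channel with power gain $h>0$ and unit noise power. As in \cite{Xu-2016}, the
blocklength $m$ is a real variable, and it is tied to $p$ by
\begin{equation}\label{rate}
\frac Nm=\log_2(1+ph)
-\sqrt{\frac1m\left(1-\frac1{(1+ph)^2}\right)}\,\frac{Q^{-1}(\epsilon)}{\ln2},
\end{equation}
where $Q$ is the Gaussian tail function. Throughout, $\epsilon\in(0,0.5)$, and
$\hat m>0$ denotes the smallest blocklength for which the designer accepts
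\eqref{rate} as a model. We write
\begin{equation}
q\triangleq Q^{-1}(\epsilon)>0,\qquad n\triangleq N\ln2,\qquad
\tau\triangleq q/\sqrt{\hat m}.
\end{equation}
Proposition \ref{P1} below shows that, for each $m>0$, equation \eqref{rate}
has exactly one positive solution $p=P(m)$. The required SNR and the
transmission energy are then
\begin{equation}
\Xc(m)\triangleq hP(m),\qquad E(m)\triangleq mP(m).
\end{equation}

\subsection{Packet Scheduling Problem}

Suppose that $K$ packets are served in order of arrival, and attach a subscript
$k$ to the quantities of packet $k$. This packet arrives at time $G_k$ and is
due at time $D_k$, with $G_1=0$ and $G_{K+1}\triangleq D_K$. The problem posed
in \cite[problem (11)]{Xu-2016} is
\begin{subequations}\label{sched}
\begin{align}
\min_{m_1,\ldots,m_K}&~~\sum_{k=1}^K E_k(m_k)\\
\mbox{s.t.}&~~G_{k+1}\le\textstyle\sum_{i=1}^k m_i\le D_k,
  \quad k=1,\ldots,K,\\
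&~~\max\{\hat m,\tilde m_k\}\le m_k\le g_{E_k},\quad k=1,\ldots,K.
\end{align}
\end{subequations}
Here $\tilde m_k=P_k^{-1}(P_{\max})$ expresses a power limit. The upper bound is
$g_{E_k}=\Xc_k^{-1}(e^{u_{E_k}}-1)$, where $u_{E_k}$ is the unique positive root
of
\begin{equation}\label{uE}
u-1+e^{-u}=\tau_k/2.
\end{equation}
In \cite{Xu-2016}, the same bound is written with the Lambert W function.

\section{Monotonicity and Convexity of $E(m)$}\label{sec:cvx}

The analysis rests on the two functions
\begin{equation}\label{ab}
a(u)\triangleq\frac{q^2}4\cdot\frac{1-e^{-2u}}u
=\frac{q^2}4\int_0^2e^{-us}\,ds,\qquad
b(u)\triangleq\frac{e^u-1}u=\int_0^1e^{us}\,ds,
\end{equation}
whose values at $u=0$ are given by the integrals. From them we form
\begin{equation}\label{wMH}
w(u)\triangleq\Big(\sqrt{a(u)}+\sqrt{a(u)+n}\Big)^2,\qquad
M(u)\triangleq\frac{w(u)}u,\qquad H(u)\triangleq b(u)w(u).
\end{equation}
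The next proposition identifies $M$ as the blocklength and $H/h$ as the energy.
Recall that a positive function is \emph{log-convex} if its logarithm is convex.

\begin{Proposition}\label{P1}
Let $\epsilon\in(0,0.5)$.\\
{\rm\bf(a)} Let $m,p>0$ and $u=\ln(1+ph)$. Then \eqref{rate} holds if and only
if $m=M(u)$, and in that case $hmp=H(u)$.\\
{\rm\bf(b)} The functions $a$, $b$, $w$ and $H$ are log-convex on
$[0,\infty)$.\\
{\rm\bf(c)} The function $M$ is a strictly decreasing and strictly convex
bijection of $(0,\infty)$ onto itself, and so is its inverse
$U\triangleq M^{-1}$.
\end{Proposition}

{\bf Proof:} See Appendix \ref{appA}. \hfill$\blacksquare$

By Proposition \ref{P1}, the power $P(m)=(e^{U(m)}-1)/h$ is well defined, and
\begin{equation}\label{comp}
hE(m)=H(U(m)),\qquad \Xc^{-1}(x)=M(\ln(1+x)).
\end{equation}
The energy is thus a convex function of a strictly convex function. It only
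remains to see where the outer function increases, which leads to the main
theorem.

\begin{Theorem}\label{T1}
For every $\epsilon\in(0,0.5)$, the energy $E(m)$ defined by \eqref{rate} is
strictly decreasing and strictly convex on $0<m\le\Xc^{-1}(3)$. In particular,
if $\tau\in(0,\frac{\sqrt3}3)$, then $E(m)$ is strictly convex on
\begin{equation}\label{gC}
\hat m\le m\le g_C\triangleq
\Xc^{-1}\Big(\exp\big(\eta(\tau)+\tfrac\tau2\big)-1\Big),
\end{equation}
where
\begin{equation}\label{eta}
\eta(\tau)\triangleq\frac{3+\sqrt{9+12\tau(1-\sqrt3\tau)}}{4(1-\sqrt3\tau)}.
\end{equation}
\end{Theorem}

{\bf Proof:} See Appendix \ref{appB}. \hfill$\blacksquare$

The second assertion is precisely \cite[Theorem 1]{Xu-2016}. The SNR threshold
$3$ in the first assertion works for all $N$ and $\epsilon$ at once. For given
$N$ and $\epsilon$, the same argument continues down to the minimizer of $H$.

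\begin{Theorem}\label{T2}
Let $\epsilon\in(0,0.5)$, and let $E(m)$ be defined by \eqref{rate}.\\
{\rm\bf(a)} If $3[Q^{-1}(\epsilon)]^2\le2N\ln2$, then $E$ is strictly
decreasing and strictly convex on $(0,\infty)$.\\
{\rm\bf(b)} Otherwise, there is a finite $m^\ast\ge\Xc^{-1}(3)$ such that $E$
is strictly decreasing and strictly convex on $(0,m^\ast]$, while on
$[m^\ast,\infty)$ it is strictly increasing and is not convex.
\end{Theorem}

{\bf Proof:} See Appendix \ref{appC}. \hfill$\blacksquare$

\begin{Corollary}\label{C1}
Suppose that $\epsilon_k\in(0,0.5)$ for all $k$ and that problem \eqref{sched}
is feasible. Then its objective is strictly convex on the feasible set, and it
has a unique optimal solution.
\end{Corollary}

{\bf Proof:} See Appendix \ref{appD}. \hfill$\blacksquare$

Hence the additional constraints $m_k\le g_{C,k}$, used in
\cite[Section IV]{Xu-2016} to secure convexity, can be dropped, and any
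stationary point of \eqref{sched} is its global optimum. We close the section
with two remarks.

\begin{Remark}{\rm
The condition in Theorem \ref{T2}(a) is met by quite short packets. For
$\epsilon=5\times10^{-4}$ we have $q<3.3$, so $N\ge24$ suffices. For
$\epsilon=10^{-9}$ we have $q<6$, so $N\ge78$ suffices. In the example
$N=1.2\times10^4$, $\epsilon=5\times10^{-4}$ of \cite[Remark 1]{Xu-2016}, where
$g_C$ is reported to be about $3\times10^3$, the energy is therefore convex
with no upper limit on $m$.}
\end{Remark}

\begin{Remark}{\rm
If a positive second derivative is wanted, it can also be read off from
\eqref{comp}. Appendix \ref{appA} gives $M'<0$ and $(\ln M)''\ge1/u^2$, so
$M''>0$ and $U''=-M''/(M')^3>0$. Appendix \ref{appB} gives $H'>0$ on
$[\ln4,\infty)$. Therefore $hE''=H''(U)(U')^2+H'(U)U''>0$ on the range of
Theorem \ref{T1}.}
\end{Remark}

\section{Conclusions}\label{sec:concl}

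We have shown that, under the approximation \eqref{rate} with
$\epsilon\in(0,0.5)$, the blocklength and the energy are log-convex functions of
the capacity. This reduces the convexity theorem of \cite{Xu-2016} to a
composition rule and the inequality $15/22<\ln2<3/4$. It also extends the
theorem to the whole range on which the energy decreases. Our argument uses the
quadratic form of \eqref{rate}, so it does not cover refinements that keep the
third-order term of order $(\log m)/m$. Those would be a natural subject for
further study.

\appendices

\section{Proof of Proposition \ref{P1}}\label{appA}

{\bf Proof of (a):} After multiplication by $m\ln2$, equation \eqref{rate} reads
\begin{equation}
mu-2\sqrt{a(u)}\,\sqrt{mu}=n.
\end{equation}
This quadratic equation in $\sqrt{mu}$ has the single positive root
$\sqrt{a(u)}+\sqrt{a(u)+n}$, so it is equivalent to $mu=w(u)$. In that case
$hmp=m(e^u-1)=w(u)b(u)=H(u)$.

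{\bf Proof of (b):} Log-convexity of $f$ means that
\begin{equation}\label{lc}
f(\theta u_1+(1-\theta)u_2)\le f(u_1)^\theta f(u_2)^{1-\theta}
\quad\mbox{for all }u_1,u_2\mbox{ and }\theta\in(0,1).
\end{equation}
Positive constants and the exponentials $u\mapsto e^{\pm us}$ satisfy
\eqref{lc}. The property passes directly to products and positive powers. It
passes to sums and integrals by H\"older's inequality
$\int\phi^\theta\psi^{1-\theta}\le(\int\phi)^\theta(\int\psi)^{1-\theta}$ for
$\phi,\psi\ge0$. By \eqref{ab} and \eqref{wMH}, the functions $a$, $b$, $w$ and
$H$ are obtained from constants and exponentials by these operations alone.

{\bf Proof of (c):} The integral in \eqref{ab} shows that $a$ is decreasing.
Hence $w$ is decreasing, with $n\le w\le w(0)$, and $M=w/u$ decreases strictly
and continuously from $\infty$ to $0$. By (b), $\ln M=\ln w-\ln u$ is strictly
convex, and so is its exponential $M$. Now let $m_1\ne m_2$, $u_i=U(m_i)$,
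$\theta\in(0,1)$ and $\bar m=\theta m_1+(1-\theta)m_2$. Then
$M(\theta u_1+(1-\theta)u_2)<\bar m$. Applying the strictly decreasing function
$U$ gives
\begin{equation}\label{Ucvx}
U(\bar m)<\theta u_1+(1-\theta)u_2,
\end{equation}
so $U$ is strictly convex. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T1}}\label{appB}

First, we show that $H$ is strictly increasing on $[u_0,\infty)$ for
$u_0=\ln4$. By \eqref{wMH},
\begin{equation}
H=ab\,\Big(1+\sqrt{1+n/a}\Big)^2.
\end{equation}
The squared factor increases because $a$ decreases. The function $\ln(ab)$ is
convex by Proposition \ref{P1}(b), and its derivative at $u_0$ is
\begin{equation}
\left[\frac2{e^{2u}-1}+\frac{e^u}{e^u-1}-\frac2u\right]_{u=\ln4}
=\frac{22}{15}-\frac1{\ln2}>0,
\end{equation}
since $\ln2>0.69>15/22$. Thus $ab$, and with it $H$, has a positive derivative
on $[u_0,\infty)$.

Second, $U$ maps $(0,M(u_0)]$ onto $[u_0,\infty)$ and is strictly decreasing.
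So $hE=H\circ U$ is strictly decreasing on $(0,M(u_0)]$. For distinct $m_1,m_2$
in this interval, both sides of \eqref{Ucvx} are at least $u_0$. Since $H$ is
strictly increasing there, and is convex because it is log-convex, we obtain
\begin{equation}\label{key}
hE(\bar m)=H(U(\bar m))<H(\theta u_1+(1-\theta)u_2)
\le\theta\,hE(m_1)+(1-\theta)\,hE(m_2).
\end{equation}
As $M(\ln4)=\Xc^{-1}(3)$, this proves the first assertion.

Finally, let $\tau\in(0,\frac{\sqrt3}3)$. In \eqref{eta} the numerator exceeds
$6$ and the denominator lies in $(0,4)$, so $\eta(\tau)>3/2>\ln4$. Therefore
$g_C=M(\eta(\tau)+\tau/2)<M(\ln4)$, and the second assertion follows.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{T2}}\label{appC}

For $u_1\ne u_2$, the functions $e^{u_1s}$ and $e^{u_2s}$ of $s$ are not
proportional, so H\"older's inequality is strict for $b$. Hence
$\ln H=\ln b+\ln w$ is strictly convex on $[0,\infty)$. By Appendix \ref{appB},
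it has a unique minimizer $u^\ast\in[0,\ln4]$. The function $H$ is strictly
decreasing on $[0,u^\ast]$ and strictly increasing on $[u^\ast,\infty)$. The
second step of Appendix \ref{appB} therefore applies to every positive
$u_0\ge u^\ast$, and shows that $E$ is strictly decreasing and strictly convex
on $(0,M(u_0)]$.

To decide whether $u^\ast=0$, we differentiate \eqref{wMH}:
\begin{equation}\label{dH}
(\ln H)'=\frac{b'}b+\frac{a'}{\sqrt{a(a+n)}}.
\end{equation}
The integrals in \eqref{ab} give $b(0)=1$, $b'(0)=1/2$ and
$a(0)=-a'(0)=q^2/2$. Thus
\begin{equation}
(\ln H)'(0)=\frac12-\frac q{\sqrt{q^2+2n}},
\end{equation}
which is nonnegative if and only if $3q^2\le2n$. In that case $u^\ast=0$, and
letting $u_0\downarrow0$ proves (a).

Otherwise $u^\ast>0$. Put $m^\ast=M(u^\ast)\ge\Xc^{-1}(3)$. The choice
$u_0=u^\ast$ gives the claim on $(0,m^\ast]$. On $[m^\ast,\infty)$, the function
$hE=H\circ U$ is a composition of two strictly decreasing functions, so it is
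strictly increasing. It is also bounded there by $H(0)$. A convex, strictly
increasing function on $[m^\ast,\infty)$ is unbounded, so $E$ is not convex on
this half-line. This proves (b). \hfill$\blacksquare$

\section{Proof of Corollary \ref{C1}}\label{appD}

Fix a packet and omit its index. Since $ua=\frac{q^2}4(1-e^{-2u})$ has a
positive derivative, we have $a'>-a/u$ for $u>0$. Inserting this in \eqref{dH},
and using $\sqrt{a+n}=\sqrt w-\sqrt a$ and $w=uM$, we get
\begin{equation}\label{dHlow}
(\ln H)'>\frac1{1-e^{-u}}-\frac1u\left(1+\sqrt{\frac a{a+n}}\right)
=\frac1{1-e^{-u}}-\frac1{u-\sqrt{ua/M}}.
\end{equation}
Take $u=u_E$. Feasibility gives $M(u_E)=g_E\ge\hat m$, and $ua<q^2/4$, so
$\sqrt{ua/M}<\tau/2$. By \eqref{uE}, the last denominator in \eqref{dHlow} then
exceeds $u_E-\tau/2=1-e^{-u_E}$. Hence $(\ln H)'(u_E)>0$, which implies
$u_E>u^\ast$. By Appendix \ref{appC}, $E$ is strictly convex on $(0,g_E]$.

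This holds for every packet. The objective of \eqref{sched} is therefore
strictly convex and continuous on the feasible set, which is a nonempty compact
polyhedron, and so it has exactly one minimizer there. \hfill$\blacksquare$

\end{document}
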